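\documentclass[11pt, letterpaper]{amsart}
\usepackage{amssymb, amsmath}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\hJ}{\widehat J}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title[Duality for non-homothetic stochastic differential utility]{Convex duality for non-homothetic stochastic differential utility: unhedgeable risk and a critical horizon}
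\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Matoussi and Xing proved that, for a range of Epstein--Zin utilities, the consumption and investment problem has no duality gap in Brownian markets with bounded interest rate and market price of risk. This paper determines how far their theorem extends among smooth stochastic differential utilities with a strict preference for early resolution of uncertainty. One-sided Lipschitz, growth and range conditions are imposed, but homotheticity is not. The dual is constructed from a backward stochastic Hamilton--Jacobi equation. When the coefficients of the Brownian market are hedgeable there is no gap, even if the utility is not concave. In general, a Riccati equation determines a critical horizon. Up to that horizon there is no gap in any semimartingale market that admits no unbounded profit with bounded risk and can finance constant consumption. At horizons arbitrarily little beyond it, there are Brownian markets in which a single unhedgeable coin toss opens a gap. The critical horizon is computed for homothetic aggregators with general bequest utility.
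\end{abstract}

\maketitle

\section{Introduction}

Stochastic differential utility, defined by \citet{DE}, separates an agent's attitude to risk from her attitude to substitution over time. It also lets her care about when uncertainty is resolved. For time-additive utility, optimal consumption and investment in incomplete markets is well understood through convex duality, cf. \citet{KS} and \citet{CCFM}. Recursive utilities with concave generators were treated by \citet{EPQ} and \citet{HKT}. However, a preference for early resolution corresponds to an aggregator that is \emph{convex} in the utility variable, cf. \citet{Sk}, and the utility then need not be concave in consumption.

\citet{MX16} introduced a dual problem for this case. Their \emph{stochastic differential dual} is defined when the aggregator and the bequest utility are homothetic of the same degree. Their main result, Theorem 3.4 there, shows that there is no duality gap for Epstein--Zin utility with risk aversion $\gamma$ and elasticity of intertemporal substitution $\psi>\max\{1,1/\gamma\}$, in Brownian markets with bounded interest rate and market price of risk. They also treat some unbounded Markovian models. The published version, \citet{MX18}, adds further Epstein--Zin parameters, and \citet{FTZ} allow exponentially integrable non-Markovian coefficients. \citet{MM} take the absence of a gap as a hypothesis in their study of stability. For forward recursive utilities, \citet{BMZ} develop a duality for utility fields that are assumed smooth and strictly concave in wealth. These works leave open which preferences satisfy the duality theorem, and whether it can fail in the markets of \citet{MX16}.

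This paper answers both questions for the preferences in Assumption \ref{ass:pref}. These are smooth, strictly prefer early resolution, and satisfy one-sided Lipschitz, growth and range conditions. We first remove homotheticity from the definition of the dual. The scalar recursion becomes a first order equation for a random field, which has a unique convex solution for each compact range of consumption (Theorem \ref{thm:sdd}). The resulting dual problem has a minimizer, and its value is the average utility that identical agents can reach by pooling their budgets (Theorem \ref{thm:pool}).

Three results then locate the duality gap. They involve a critical horizon $T^*\in[0,\infty]$, the first explosion time of a Riccati system that depends only on preferences.
\begin{enumerate}
\item[1)] For horizons $T\le T^*$ there is no gap in any semimartingale market that admits no unbounded profit with bounded risk and can finance constant consumption (Theorem \ref{thm:nogap}).
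\item[2)] In Brownian markets whose interest rate and market price of risk are bounded and adapted to the traded noise, there is no gap at any horizon (Theorem \ref{thm:hedge}).
\item[3)] If $T^*<\infty$, then at horizons arbitrarily close to $T^*$ there are markets in the class of \citet{MX16} that have a gap at some initial wealth. Their only unhedgeable risk is one coin toss, whose effect on accumulated interest can be made arbitrarily small (Theorem \ref{thm:gap}).
\end{enumerate}
The third result is the main one. By the first two, neither incompleteness nor lack of concavity causes a gap in these Brownian markets by itself. As an illustration, take the Epstein--Zin aggregator with $\gamma,\psi>1$ and a power bequest utility with risk aversion $\gamma_b>1$. The case in \citet{MX16} is $\gamma_b=\gamma$. We find that duality holds in all their bounded markets if and only if $\gamma_b\le(\gamma\psi-1)/(\psi-1)$.

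Section \ref{sec:dual} constructs the dual problem and relates it to the Epstein--Zin dual. Section \ref{sec:main} contains the main results and two examples. Proofs are collected in the appendix.

\section{Dual problem}\label{sec:dual}

\subsection{General setting}
Let $(\Omega,\F,(\F_t)_{0\le t\le T},\prob)$ satisfy the usual conditions, with $\F_0$ trivial, and write $\E_t$ for $\E[\,\cdot\,|\F_t]$. Let $\mu$ be Lebesgue measure on $[0,T)$ plus a unit mass at $T$, and set $\ip{c}{D}=\E[\int cD\,d\mu]$. The class $\C$ of consumption streams consists of the nonnegative optional processes, $c_T$ being the bequest. Those with values in $[1/n,n]$ form $\C_n$, and $\C_b=\bigcup_n\C_n$. Given an \textbf{aggregator} $f$ and a \textbf{bequest utility} $\varphi$, the utility of $c$ solves
\begin{equation}\label{eq:sdu}
U^c_t=\E_t\Big[\varphi(c_T)+\int_t^Tf(c_s,U^c_s)\,ds\Big],\qquad t\le T.
\end{equation}
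The following assumption is in force throughout.

\begin{ass}\label{ass:pref}
For an open interval $I$, we have $f\in C^2((0,\infty)\times I)$, $\varphi\in C^2((0,\infty))$, and:
\begin{enumerate}
\item[(i)] $f_c>0$, $f_{cc}<0$, $f_{uu}>0$, and $f_u\le K$ for a constant $K\ge0$;
\item[(ii)] $\varphi'>0$, $\varphi''<0$, the range of $\varphi$ is $I$, and there is an increasing bijection $\bar u:(0,\infty)\to I$ with $f(c,\bar u(c))=0$;
\item[(iii)] for some $a\in(0,1)$, $f^+(c,u)+\varphi^+(c)\le C(1+c^a)$, locally uniformly in $u$.
\end{enumerate}
\end{ass}

Here $\bar u(c)$ is the utility level sustained by constant consumption $c$. We call $U$ a \emph{class (D) solution} for $c>0$ if it is a c\`adl\`ag $I$-valued process of class (D) that satisfies \eqref{eq:sdu} and $\E[\int_0^T|f(c_s,U_s)|ds]<\infty$.

\begin{lem}\label{lem:utility}
\begin{enumerate}
\item[(i)] For $c\in\C_n$, \eqref{eq:sdu} has a unique class (D) solution. It takes values in a compact subset of $I$ that depends only on $n$, and it is nondecreasing in $c$. Moreover $\E|U^c_t-U^{c'}_t|\le C_n\ip{|c-c'|}{1}$ for $c,c'\in\C_n$.
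\item[(ii)] For $c\in\C$ define $U^c_0:=\lim_{\eta\downarrow0}\lim_{n\to\infty}U_0^{(c\wedge n)\vee\eta}\in[-\infty,\infty]$. If $c>0$, $\int c\,d\mu<\infty$ a.s., and $U$ is a class (D) solution for $c$, then $U^c_0=U_0$.
\end{enumerate}
\end{lem}

Extension by monotone limits was used for Epstein--Zin utility by \citet{HHJ}.

A market consists of a semimartingale $S^0$ with $S^0_0=1$ and $S^0,S^0_->0$, and finitely many other assets whose prices in units of $S^0$ form a semimartingale $\widetilde S$. For $w>0$, write $c\in\cA(w)$ if, for some predictable $\widetilde S$-integrable $H$, the wealth process
\[
\cW=S^0\Big(w+\int_0^\cdot H_s\,d\widetilde S_s-\int_0^\cdot\frac{c_s}{S^0_s}\,ds\Big)
\]
is nonnegative and $\cW_T\ge c_T$. The \textbf{primal problem} is
\[
J(w):=\sup_{c\in\cA(w)}U^c_0 .
\]
The class $\cD$ of \textbf{state price densities} consists of the c\`adl\`ag adapted $D\ge0$ with $D_0=1$ such that $D\cW+\int_0^\cdot D_sc_s\,ds$ is a supermartingale for every such pair $(\cW,c)$.

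\begin{ass}\label{ass:market}
$\widetilde S$ admits no unbounded profit with bounded risk, and the constant stream $1$ belongs to $\cA(M)$ for some $M$.
\end{ass}

The second condition holds when $S^0$ is a savings account whose rate is bounded from below. It gives $\ip{1}{D}\le M$ on $\cD$. Let $\mathcal Z$ be the set of strictly positive local martingales $Z$ with $Z_0=1$ whose product with every nonnegative $1+\int H\,d\widetilde S$ is a local martingale. By \citet[Proposition 2.1 and Lemma 3.1]{CCFM}, the first condition is equivalent to $\mathcal Z\ne\emptyset$, and under it $c\in\cA(w)$ if and only if $\ip{c}{Z/S^0}\le w$ for all $Z\in\mathcal Z$. Integration by parts gives $Z/S^0\in\cD$. Hence
\begin{equation}\label{eq:polar}
c\in\cA(w)\iff\ip{c}{D}\le w\ \text{ for all }D\in\cD.
\end{equation}
Since $\inf_tZ_t/S^0_t>0$, the variables $\int c\,d\mu$, $c\in\cA(w)$, are bounded in probability.

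To define the dual, set
\[
g_n(d,u):=\max_{1/n\le c\le n}(f(c,u)-dc),\qquad\widetilde\varphi_n(d):=\max_{1/n\le c\le n}(\varphi(c)-dc),
\]
and let $g$ and $\widetilde\varphi$ be their increasing limits. For an optional $D\ge0$ with $\ip{1}{D}<\infty$, consider the equation
\begin{equation}\label{eq:sdd}
V_t(y)=\E_t\Big[\widetilde\varphi_n(yD_T)+\int_t^Tg_n\big(yD_s,\,V_s(y)-y\,\partial_yV_s(y)\big)\,ds\Big],\qquad t\le T.
\end{equation}
A \emph{convex solution} is a field that is adapted and c\`adl\`ag in $t$ and convex in $y>0$, such that $V-y\partial_yV$ takes values in a compact subset of $I$ and \eqref{eq:sdd} holds for almost every $y$. Here $\partial_y$ is the left derivative. The combination $V-y\partial_yV$ is the one produced by a Legendre transform in wealth; compare the conjugate Bellman equation of \citet{BMZ}.

\begin{thm}\label{thm:sdd}
Let Assumption \ref{ass:pref} hold. For each $n$, \eqref{eq:sdd} has a unique convex solution, namely
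\[
V^n_t(y)=\esssup_{c\in\C_n}\Big(U^c_t-y\,\E_t\Big[\int_{[t,T]}Dc\,d\mu\Big]\Big).
\]
\end{thm}

\begin{defn}
The \textbf{stochastic differential dual} of $yD$ is the increasing limit $V^{yD}_t:=\lim_nV^n_t(y)$. The \textbf{dual problem} is to minimize $V^{yD}_0+wy$ over $y>0$ and $D\in\cD$.
\end{defn}

Applying Theorem \ref{thm:sdd} to the streams $(c\wedge n)\vee\eta\le c+\eta$ gives
\begin{equation}\label{eq:fenchel}
U^c_0\le V^{yD}_0+y\ip{c}{D},\qquad c\in\C.
\end{equation}
As usual in convex analysis, the dual sees only the concave envelope of the utility. Define the \textbf{pooled value}
\[
\hJ(w):=\sup\Big\{\sum_i\pi_iU^{c_i}_0:\ c_i\in\C_b,\ \sum_i\pi_ic_i\in\cA(w)\Big\},
\]
where $(\pi_i)$ ranges over finite probability vectors.

\begin{thm}\label{thm:pool}
Under Assumptions \ref{ass:pref} and \ref{ass:market}, for every $w>0$,
\[
J(w)\le\hJ(w)=\min_{y>0}\min_{D\in\cD}\big(V^{yD}_0+wy\big).
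\]
\end{thm}

There is a \textbf{duality gap} at $w$ when $J(w)<\hJ(w)$.

\subsection{Epstein--Zin preference}
Let $\delta>0$, $0<\gamma\ne1$, $\psi>1$, $\gamma\psi>1$ and $\theta=\frac{1-\gamma}{1-1/\psi}$. This is the parameter range of \citet[Theorem 3.4]{MX16}. On $I=\{u:(1-\gamma)u>0\}$, the aggregator
\begin{equation}\label{eq:EZ}
f(c,u)=\delta\frac{c^{1-1/\psi}}{1-1/\psi}((1-\gamma)u)^{1-1/\theta}-\delta\theta u
\end{equation}
and the bequest utility $\varphi(c)=c^{1-\gamma}/(1-\gamma)$ satisfy Assumption \ref{ass:pref}. The dual is then homogeneous of degree $1-1/\gamma$ in $y$, so that $V-y\partial_yV=V/\gamma$. This accounts for the factor $1/\gamma$ in the recursion of \citet{MX16},
\begin{equation}\label{eq:MX}
\widetilde V_t=\E_t\Big[\widetilde\varphi(D_T)+\int_t^Tg\big(D_s,\tfrac1\gamma\widetilde V_s\big)\,ds\Big].
\end{equation}

\begin{prop}\label{prop:EZ}
For these preferences, let $D\in\cD$ be strictly positive, in a market satisfying Assumption \ref{ass:market}. If $\widetilde V$ is of class (D), solves \eqref{eq:MX}, and $(1-\gamma)\widetilde V>0$, then $V^{yD}_t=y^{1-1/\gamma}\widetilde V_t$ for all $y>0$.
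\end{prop}

\section{Main results}\label{sec:main}

\subsection{The critical horizon}
For a constant consumption rate $c$, consider the following system, in which the independent variable is the time to go:
\begin{equation}\label{eq:ric}
\dot u=f(c,u),\qquad\dot R=\frac{(f_c+Rf_{cu})^2}{|f_{cc}|}+Rf_u+R^2f_{uu}.
\end{equation}
The component $u$ stays in $I$. The component $R$ stays positive if it starts positive, but it may explode. It measures risk tolerance in units of utility: for a function $v$ of wealth, it is $v'^2/|v''|$.

\begin{defn}\label{def:T}
Let $(\cS_\tau)_{\tau\ge0}$ be the smallest family of convex subsets of $I\times(0,\infty)$ such that
\begin{enumerate}
\item[(i)] $(\varphi(c),\varphi'(c)^2/|\varphi''(c)|)\in\cS_0$ for all $c>0$;
\item[(ii)] a solution of \eqref{eq:ric} on $[\tau,\tau']$, for any constant $c$, that starts in $\cS_\tau$ ends in $\cS_{\tau'}$.
\end{enumerate}
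The \textbf{critical horizon} $T^*\in[0,\infty]$ is the infimum of the explosion times of solutions started at some time $\tau$ from a point of $\cS_\tau$.
\end{defn}

Equation \eqref{eq:ric} is the Riccati equation of Jacobi's second variation test. Convexity of $\cS_\tau$ accounts for the arrival of information. Its static counterpart is the criterion for concavity of certainty equivalents in \citet[Section 3.16]{HLP}.

\begin{prop}\label{prop:concave}
The map $c\mapsto U^c_0$ is concave on $\C_b$ for every filtered probability space with horizon $T$ if and only if $T\le T^*$.
\end{prop}

\begin{thm}\label{thm:nogap}
Let Assumptions \ref{ass:pref} and \ref{ass:market} hold and let $T\le T^*$. Then for every $w>0$,
\begin{equation}\label{eq:nogap}
\sup_{c\in\cA(w)}U^c_0=\min_{y>0}\min_{D\in\cD}\big(V^{yD}_0+wy\big),
\end{equation}
and the supremum may be restricted to $\C_b$. It is finite and attained in $\cA(w)$ if $\sup I<\infty$, or if $\E[\int D^{-a/(1-a)}d\mu]<\infty$ for some $D\in\cD$.
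\end{thm}

As in \citet[Corollary 3.5]{MX16}, the dual minimizer plays the role of the utility gradient of \citet{DSk}.

\begin{cor}\label{cor:gradient}
Suppose that \eqref{eq:nogap} holds with a finite value and optimizers $c^*$ and $(y^*,D^*)$, and let $\cW^*$ finance $c^*$ from $w$. Then $U^c_0\le U^{c^*}_0+y^*\ip{c-c^*}{D^*}$ for all $c\in\C$, and $D^*\cW^*+\int_0^\cdot D^*_sc^*_s\,ds$ is a martingale.
\end{cor}

\subsection{Models with hedgeable coefficients}
In a \textbf{bounded Brownian model} the filtration is generated by a finite-dimensional Brownian motion, and
\[
dS^0_t=S^0_tr_t\,dt,\qquad dS^i_t=S^i_t\Big[r_t\,dt+\sum_{j=1}^N\sigma^{ij}_t(\lambda^j_t\,dt+dB^j_t)\Big],\quad i=1,\dots,N.
\]
Here $N\ge1$, $B$ is an $N$-dimensional Brownian motion in that filtration, $\sigma$ is invertible, and $r$ and $\lambda$ are bounded. These models include those of \citet[Theorem 3.4]{MX16}. They satisfy Assumption \ref{ass:market}, and $D^0:=\mathcal E(-\int\lambda\,dB)/S^0\in\cD$ satisfies the moment condition in Theorem \ref{thm:nogap}.

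\begin{thm}\label{thm:hedge}
Let Assumption \ref{ass:pref} hold. In a bounded Brownian model in which $r$ and $\lambda$ are adapted to the augmented filtration of $B$, \eqref{eq:nogap} holds for every horizon and every $w>0$, and $D^0$ is a minimizer.
\end{thm}

The reason is that the agent can gamble immediately. This is the concavification principle of \citet{AP} and \citet{Re}.

\subsection{Models with unhedgeable risk}
The next result shows that the restriction on the horizon in Theorem \ref{thm:nogap} and the hedgeability in Theorem \ref{thm:hedge} cannot both be dropped.

\begin{thm}\label{thm:gap}
Let Assumption \ref{ass:pref} hold, and let $\overline T>T^*$ and $\eta_0>0$. There are a bounded Brownian model with horizon $T\in(T^*,\overline T)$ and a wealth $w>0$ such that
\[
\sup_{c\in\cA(w)}U^c_0<\min_{y>0}\min_{D\in\cD}\big(V^{yD}_0+wy\big)<\infty.
\]
The model has $N=1$, $\sigma=1$ and $\lambda=0$. Its interest rate is $r^1$ or $r^2$ according to a fair coin generated by a Brownian motion $B'$ independent of $B$. The rates $r^1,r^2$ are bounded, adapted to the filtration of $B$, and satisfy $\int_0^T|r^1_t-r^2_t|\,dt\le\eta_0$.
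\end{thm}

In the notation of \citet{MX16}, this is a model with $W=(B,B')$ and $\rho=(1,0)$. The mechanism is as follows. Beyond $T^*$, some market has an indirect utility with a linear piece. The coin sends the agent into that piece with probability one half, and there she accepts a fair gamble at no loss. She would gain by learning its outcome early. To do so she would need a bet that is decided before the coin is tossed but paid on only one side of the coin. Pooling provides such a bet and the market does not.

\begin{cor}\label{cor:iff}
Under Assumption \ref{ass:pref}, the following are equivalent for $\overline T>0$:
\begin{enumerate}
\item[(i)] \eqref{eq:nogap} holds for all $w$ in every bounded Brownian model with horizon at most $\overline T$;
\item[(ii)] \eqref{eq:nogap} holds for all $w$ in every market satisfying Assumption \ref{ass:market} with horizon at most $\overline T$;
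\item[(iii)] $\overline T\le T^*$.
\end{enumerate}
\end{cor}

\begin{rem}
Theorem \ref{thm:gap} gives gaps at horizons arbitrarily close to $T^*$; it does not assert one at every larger horizon. Unlike \citet{MX16}, we give no feedback formulas for the optimizers, and we do not claim that the associated processes are of class (D). Assumption \ref{ass:market} may fail when the interest rate is unbounded from below, which their Markovian theorem permits.
\end{rem}

We close by computing $T^*$ for a homothetic aggregator and a general bequest utility. Let $0<\gamma\ne1$, $I=\{u:(1-\gamma)u>0\}$, and
\[
f(c,u)=x^{1-\gamma}\chi(c/x),\qquad\text{where }u=\frac{x^{1-\gamma}}{1-\gamma}.
\]
With the local elasticity $\psi(z):=-\chi'(z)/(z\chi''(z))$, the condition $f_{uu}>0$ reads $\gamma\psi(z)>1$. Set
\[
\beta:=\sup_{c>0}\Big(\gamma+(1-\gamma)\frac{\varphi\varphi''}{\varphi'^2}(c)\Big)\le\gamma,\qquad
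\Lambda(\vartheta):=\sup_{z>0}z\chi'(z)\,\vartheta\,(\psi(z)\vartheta-1).
\]

\begin{prop}\label{prop:explicit}
Let Assumption \ref{ass:pref} hold for this pair $(f,\varphi)$. If $\beta\le0$ or $\Lambda(\beta)\le0$, then $T^*=\infty$. Otherwise $T^*=\int_\beta^\gamma d\vartheta/\Lambda(\vartheta)$, with $1/\infty=0$.
\end{prop}

The homothetic preferences of \citet{MX16} have $\beta=0$. If $\gamma,\gamma_b>1$ and $\varphi(c)=c^{1-\gamma_b}/(1-\gamma_b)$, then $\beta=(\gamma_b-\gamma)/(\gamma_b-1)$.

\begin{exa}[Epstein--Zin aggregator]
For \eqref{eq:EZ} we have $z\chi'(z)=\delta z^{1-1/\psi}$. Hence $\Lambda=0$ on $(0,1/\psi]$ and $\Lambda=\infty$ beyond. The inequality $\beta\le1/\psi$ says that $((1-\gamma)\varphi)^{1/\theta}$ is concave. If it is, then $T^*=\infty$. If it is not, then $T^*=0$ and gaps occur at arbitrarily short horizons. For the power bequest utility above, the condition is $\gamma_b\le(\gamma\psi-1)/(\psi-1)$.
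\end{exa}

\begin{exa}[A positive finite critical horizon]
Let $\chi(z)=\delta(z-1)/(z+1)$, and take the power bequest utility with $\gamma_b>\gamma\ge2$. Then $\psi(z)=(1+z)/(2z)$ and Assumption \ref{ass:pref} holds. For $\vartheta>0$ we get $\Lambda(\vartheta)=\delta\vartheta^2$, the supremum being approached as $z\downarrow0$. Therefore
\[
T^*=\frac1\delta\Big(\frac{\gamma_b-1}{\gamma_b-\gamma}-\frac1\gamma\Big).
\]
\end{exa}

\appendix
\section{Proofs}

The constant $C$ may change from line to line. When $D$ is fixed, we write $X^c_t:=\E_t[\int_{[t,T]}Dc\,d\mu]$.

Suppose that $\Delta$ is c\`adl\`ag and of class (D), and that $\Delta+\int_0^\cdot b_s\,ds$ is a martingale. If $b\le K\Delta+\zeta$ on $\{\Delta>0\}$ before a stopping time $\varsigma\ge t$, where $\zeta\ge0$, then Tanaka's formula gives
\begin{equation}\label{eq:comp}
\Delta_t^+\le\E_t\Big[e^{K(\varsigma-t)}\Big(\Delta_\varsigma^++\int_t^\varsigma\zeta_s\,ds\Big)\Big].
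\end{equation}
In particular, for $z\in I$ and $t\le t'$,
\begin{equation}\label{eq:climb}
(U^c_t-z)^+\le e^{K(t'-t)}\,\E_t\Big[(U^c_{t'}-z)^++\int_t^{t'}f^+(c_s,z)\,ds\Big].
\end{equation}
Taking $t'=T$ yields
\begin{equation}\label{eq:growth}
(U^c_t)^+\le C\,\E_t\Big[1+\int c^a\,d\mu\Big].
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:utility} (i)]
Let $u_-=\min\{\bar u,\varphi\}(1/n)$ and $u_+=\max\{\bar u,\varphi\}(n)$. Then $f(c,u_-)\ge0\ge f(c,u_+)$. Replacing $u$ by $(u\vee u_-)\wedge u_+$ in $f$ gives a Lipschitz aggregator, for which Picard iteration produces a bounded solution. By \eqref{eq:comp}, applied to $U-u_+$ and $u_--U$, it stays in $[u_-,u_+]$ and so solves \eqref{eq:sdu}. The other claims follow from \eqref{eq:comp} applied to differences of solutions.
\end{proof}

\begin{lem}\label{lem:trunc}
Consider a family of class (D) solutions $(c,U)$, possibly on different spaces, with bounded horizons. Suppose that, over the family and all stopping times $\varsigma$, the variables $U^+_\varsigma$ are uniformly integrable and the variables $\int c\,d\mu$ are bounded in probability. Then for each $\eta>0$, $(U_0-U_0^{(c\wedge n)\vee\eta})^+\to0$ uniformly as $n\to\infty$.
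\end{lem}

\begin{proof}
Let $c'=(c\wedge n)\vee\eta$ and $U'=U^{c'}$. Then $U'\ge u_-$ for some $u_-\in I$ that depends only on $\eta$. Fix $z\in I$ with $z>u_-$, and $L>0$. Let $\varsigma$ be the first time at which $U'\ge z$ or $\int_0^\cdot c\,ds\ge L$, capped at $T$. On $\{U>U'\}$ we have $f(c,U)-f(c',U')\le K(U-U')+cf_c(n,U')$. Thus \eqref{eq:comp} bounds $e^{-KT}(U_0-U'_0)^+$ by
\[
\E[(U_\varsigma-z)^+]+\E\big[(U_\varsigma-u_-)^+1_{\{\int c\,d\mu\ge L\}}\big]+L\varphi'(n)+L\max_{[u_-,z]}f_c(n,\cdot).
\]
The first two terms are uniformly small when $z$ is near $\sup I$ and $L$ is large. The last two then vanish as $n\to\infty$, by concavity and Assumption \ref{ass:pref} (iii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:utility} (ii)]
Lemma \ref{lem:trunc} gives $U_0\le U^c_0$. For the converse let $U'=U^{(c\wedge n)\vee\eta}$ with $\eta\le1$, and $\Delta=U'-U$. Fix $z\in I$ and let $\varsigma$ be the first time at which $U'\le z$, capped at $T$. Before $\varsigma$,
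\[
f(\eta,U')\le f(1,z)+K(U-z)+K\Delta.
\]
Hence \eqref{eq:comp} applies with $\zeta=(|f(1,z)|+K|U-z|+|f(c,U)|)1_{\{c<\eta\}}$. Also $\Delta^+_\varsigma\le(z-U_\varsigma)^++(\varphi(\eta)-\varphi(c_T))^+$. Let $n\to\infty$ and $\eta\downarrow0$. Dominated convergence gives $U^c_0-U_0\le e^{KT}\sup_\varsigma\E[(z-U_\varsigma)^+]$, the supremum being over all stopping times. This tends to zero as $z\downarrow\inf I$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sdd}]
Put $k=1/y$ and $Y_t(k)=kV_t(1/k)$. Then $Y$ is convex in $k$ if and only if $V$ is convex in $y$, and its right derivative is $\Gamma=V-y\partial_yV$. Equation \eqref{eq:sdd} becomes
\[
Y_t(k)=\E_t\Big[k\widetilde\varphi_n(D_T/k)+\int_t^TH_s(k,\Gamma_s(k))\,ds\Big],\qquad H_s(k,u):=\max_{1/n\le c\le n}(kf(c,u)-D_sc).
\]
The function $H$ is convex in $u$, with $\partial_uH=kf_u(\hat c,u)$, where $\hat c$ is the maximizer. For $u$ in a compact set, $\hat c$ is Lipschitz in $\log k$ uniformly in $D$, because $f_{cc}/f_c$ is bounded away from zero on compact sets. Therefore $|\partial_uH|\le Ck$, and $\partial_uH$ is Lipschitz in $k$ with a deterministic constant.

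\smallskip
\noindent\emph{Existence.} Let $Y_t(k)=\esssup_{c\in\C_n}(kU^c_t-X^c_t)$. Pasting streams on sets of $\F_t$ shows that this family is directed upward. For $t\le t'$,
\begin{equation}\label{eq:dp}
kU^c_t-X^c_t=\E_t\Big[kU^c_{t'}-X^c_{t'}+\int_t^{t'}\big(kf(c_s,U^c_s)-D_sc_s\big)ds\Big].
\end{equation}
It follows that $|Y_t-\E_tY_{t'}|\le C\,\E_t[\int_t^{t'}(k+D_s)ds]$. So $Y(k)-C\int_0^\cdot(k+D_s)ds$ is a supermartingale with continuous mean, and $Y(k)$ has a c\`adl\`ag version. Choose these versions for rational $k$. They are convex in $k$ with difference quotients in $[u_-,u_+]$, and extend to all $k$ by continuity.

For all but countably many $k$, the monotone function $\E[\int_0^T\Gamma_s(\cdot)ds]$ is continuous at $k$. Fix such a $k$ and let $\Delta^c=Y(k)-kU^c+X^c\ge0$. From $Y(k\pm\eta)\ge Y(k)-\Delta^c\pm\eta U^c$ we get
\begin{equation}\label{eq:subgrad}
|U^c_s-\Gamma_s(k)|\le\Delta^c_s/\eta+o^\eta_s,\qquad o^\eta_s:=\Gamma_s(k+\eta)-\Gamma_s(k-\eta).
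\end{equation}
By \eqref{eq:dp}, for every $c\in\C_n$ the error $\mathcal R:=Y_t-\E_t[Y_{t'}+\int_t^{t'}H_s(k,\Gamma_s)ds]$ equals
\[
\Delta^c_t-\E_t\Delta^c_{t'}+\E_t\Big[\int_t^{t'}\big(kf(c_s,U^c_s)-D_sc_s-H_s(k,\Gamma_s)\big)ds\Big].
\]
Fix $\iota>0$. A stream with $\E\Delta^c_t\le\iota$ gives $\mathcal R\le\Delta^c_t+C\E_t[\int_t^{t'}|U^c-\Gamma|ds]$. A stream that attains $H_s(k,\Gamma_s)$ on $[t,t')$ and has $\E\Delta^c_{t'}\le\iota$ gives $\mathcal R\ge-\E_t\Delta^c_{t'}-C\E_t[\int_t^{t'}|U^c-\Gamma|ds]$. For both streams, $\E\Delta^c_s\le\iota+C\E[\int_t^{t'}(k+D)ds]$ on $[t,t']$. Using \eqref{eq:subgrad} and letting $\iota\downarrow0$,
\[
\E|\mathcal R|\le\frac{C(t'-t)}{\eta}\,\E\Big[\int_t^{t'}(k+D_s)ds\Big]+C\,\E\Big[\int_t^{t'}o^\eta_s\,ds\Big].
\]
Sum over a partition, let its mesh tend to zero, and then let $\eta\downarrow0$. This shows that $Y(k)+\int_0^\cdot H_s(k,\Gamma_s)ds$ is a martingale. Since $Y_T(k)=k\widetilde\varphi_n(D_T/k)$, the equation holds.

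\smallskip
\noindent\emph{Uniqueness.} We adapt the Douglis--Kruzhkov argument for semiconcave solutions, cf. \citet[Section 3.3]{Ev}. Let $\Delta=Y^1-Y^2$ be the difference of two convex solutions, and set
\[
b_s(k)=\int_0^1\partial_uH_s\big(k,\alpha\Gamma^1_s(k)+(1-\alpha)\Gamma^2_s(k)\big)\,d\alpha.
\]
Then $|b|\le Ck$, and hence $|\Delta|\le Ck$. Since $\Gamma^1,\Gamma^2$ are nondecreasing in $k$ and $H$ is convex in $u$, the function $b_s(k)+Ck$ is nondecreasing. Tanaka's formula gives, for almost every $k$,
\[
\E|\Delta_t(k)|\le\E\Big[\int_t^Tb_s(k)\,\partial_k|\Delta_s(k)|\,ds\Big].
\]
Let $\varpi(k)=(1+k)^{-3}$. Integration by parts has no boundary terms, and yields
\[
\int_0^\infty\varpi b\,\partial_k|\Delta|\,dk=-\int_0^\infty|\Delta|\,d(\varpi b)\le C\int_0^\infty\varpi|\Delta|\,dk.
\]
Gronwall's inequality for $\E[\int\varpi|\Delta_t|dk]$ gives $\Delta=0$.
\end{proof}

For a deterministic path $c$ with values in a compact subset of $(0,\infty)$, let $\Psi_{t,t'}(c,\xi)$ be the value at $t$ of the solution of $dz_s=-f(c_s,z_s)ds$, $z_{t'}=\xi$. Part (i) of the next lemma is the preference for early resolution of \citet{Sk}.

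\begin{lem}\label{lem:early}
\begin{enumerate}
\item[(i)] $\Psi_{t,t'}(c,\cdot)$ is increasing and convex. If $c\in\C_b$, $U$ takes values in a compact subset of $I$, and $U+\int f(c,U)ds$ is a martingale on $[t,t']$, then $U_t\le\E_t[\Psi_{t,t'}(c,U_{t'})]$, where $\Psi$ is applied path by path.
\item[(ii)] If $\hJ$ is finite, then it is concave, strictly increasing and $I$-valued.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $z$ be the pathwise solution with $z_{t'}=U_{t'}$, and $\kappa_s=\exp(\int_t^sf_u(c,U)dr)$. Convexity of $f$ in $u$ gives
\[
z_t\ge\kappa_{t'}U_{t'}+\int_t^{t'}\kappa_s\big(f(c_s,U_s)-f_u(c_s,U_s)U_s\big)ds,
\]
and the right side has conditional expectation $U_t$. The derivative $\partial_\xi\Psi=\exp(\int_t^{t'}f_u(c,z)ds)$ is positive and increasing in $\xi$.

(ii) Concavity and $\hJ>\inf I$ are clear. A constant stream $c$ has utility at least $\min\{\bar u,\varphi\}(c)$, so $\hJ(\infty)=\sup I$. It remains to show that $\hJ(w)<u^*:=\sup I$ when $u^*$ is finite. Fix $z\in I$. As $f(c,\cdot)$ is convex and negative near $u^*$,
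\[
f(c,u)\le f^+(c,z)\frac{u^*-u}{u^*-z},\qquad u\ge z.
\]
Hence $\Psi_{0,T}(c,\varphi(c_T))\le u^*-\eta_L$ whenever $\int c\,d\mu\le L$, for some $\eta_L>0$. Choose $L$ so that $\prob(\int c\,d\mu\le L/2)\ge1/2$ on $\cA(w)$. If $\sum\pi_ic_i\in\cA(w)$, Markov's inequality gives $\sum\pi_i\prob(\int c_i\,d\mu\le L)\ge1/4$. By (i), $\sum\pi_iU^{c_i}_0\le u^*-\eta_L/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pool}]
By \eqref{eq:polar} and \eqref{eq:fenchel}, both $J(w)$ and $\hJ(w)$ are at most $V^{yD}_0+wy$. We may therefore assume that $\hJ$ is finite. Let $y$ be a supergradient of $\hJ$ at $w$. Then $y>0$ by Lemma \ref{lem:early}. It suffices to find $D\in\cD$ with $V^{yD}_0\le v$, where
\[
v:=\hJ(w)-wy=\sup_{x>0}(\hJ(x)-xy).
\]
We follow the truncation and minimax scheme of \citet{KS}.

For $c\in\C_n$, let $\Phi_n(c)$ be the supremum of $\sum\pi_iU^{c_i}_0$ over decompositions $c=\sum\pi_ic_i$ in $\C_n$. Given such a decomposition and $c'\in\C_n$, move all $c_i$ the same fraction of the way toward $n$ where $c'>c$, and toward $1/n$ where $c'<c$. This gives a decomposition of $c'$ with $\sum\pi_i|c_i'-c_i|=|c'-c|$. By Lemma \ref{lem:utility}, the concave function $\Phi_n$ is thus Lipschitz in $L^1(\mu\otimes\prob)$. It is then weakly upper semicontinuous on $\C_n$, which is weakly compact in $L^1$. On $\C_n$ this topology agrees with the weak$^*$ topology of $L^\infty$.

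By \eqref{eq:polar}, $\inf_{D\in\cD}(\Phi_n(c)-y\ip{c}{D})\le v$ for each $c\in\C_n$. The expression in brackets is concave and upper semicontinuous in $c$ on a compact convex set, and affine and $L^1$-continuous in $D$. By the minimax theorem of \citet{Si}, there are $D^n\in\cD$ with
\begin{equation}\label{eq:minimax}
U^c_0-y\ip{c}{D^n}\le v+1/n,\qquad c\in\C_n.
\end{equation}
This property persists under forward convex combinations. Every sequence of nonnegative measurable functions has such combinations that converge almost everywhere in $[0,\infty]$, cf. \citet[Lemma A1.1]{DS}. So we may assume $D^n\to\overline D:=\liminf_nD^n$ almost everywhere. Fatou's lemma gives $\ip{1}{\overline D}\le M$.

Fix $c\in\C_n$. Let $c^j$ equal $c$ on $\{D^j\le\overline D+1\}$ and $1/n$ elsewhere. Then $U^{c^j}_0\to U^c_0$ and $\limsup_j\ip{c^j}{D^j}\le\ip{c}{\overline D}+M/n$. By \eqref{eq:minimax}, $U^c_0-y\ip{c}{\overline D}\le v+yM/n$. Since $n$ can be increased with $c$ fixed, $V_0^{y\overline D}\le v$.

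Finally we regularize $\overline D$, as in \citet[Lemma 5.2]{FK}. By Fatou's lemma, each $\overline D\cW+\int_0^\cdot\overline Dc\,ds$ is a nonnegative supermartingale, and in particular so is $\overline DS^0$. Let $D_t$ be the right limit of $\overline D$ along rationals, with $D_T=\overline D_T$. Then $D_t=\overline D_t$ a.s. except at the countably many discontinuities of $\E[\overline D_tS^0_t]$. Each $D\cW+\int_0^\cdot Dc\,ds$ is a supermartingale, and $D_0\le1$. If $D_0>0$, then $D/D_0\in\cD$ dominates $D$. If $D_0=0$, then $D=0$ and any element of $\cD$ dominates it. As $V^{yD}_0$ is nonincreasing in $D$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:EZ}]
We have $U^{\alpha c}=\alpha^{1-\gamma}U^c$, and
\[
kg(d/k,k^{1/\gamma-1}u)=k^{1/\gamma}g(d,u),\qquad k\widetilde\varphi(d/k)=k^{1/\gamma}\widetilde\varphi(d).
\]
So $V^{yD}=y^{1-1/\gamma}V^D$, and $y^{1-1/\gamma}\widetilde V$ solves \eqref{eq:MX} for $yD$. After replacing $D$ by a multiple, we may assume that \eqref{eq:sdd} holds at $y=1$ for all $n$. We show that $V:=V^D$ equals $\widetilde V$.

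For $c\in\C_b$, let $\kappa_s=\exp(\int_t^sf_u(c,U^c)dr)$ and $\Gamma=\kappa^{1/\gamma-1}\widetilde V/\gamma$. The class (D) process $\kappa^{1/\gamma}\widetilde V-\kappa U^c+X^c$ has a nonnegative terminal value, and its drift is
\[
\kappa\big[f(c,U^c)+f_u(c,U^c)(\Gamma-U^c)-cD/\kappa-g(D/\kappa,\Gamma)\big]\le0.
\]
Hence $V_t\le\widetilde V_t$. This half is the argument of \citet{MX16}. It gives $V/\gamma\in I$ when $\gamma>1$. When $\gamma<1$, small constant streams show that $V>0$.

The convex functions $Y^n_t(k)=kV^n_t(1/k)$ increase to $k^{1/\gamma}V_t$, and lie between $kU^1_t-X^1_t$ and $k^{1/\gamma}\widetilde V_t$. Their slopes at $k=1$ therefore converge to $V_t/\gamma$ and are dominated by $C(1+X^1_t+|\widetilde V_t|)$. Since $g_n(d,u)\ge-\delta\theta u-d$, Fatou's lemma in \eqref{eq:sdd} gives
\[
V_t\ge\E_t\Big[\widetilde\varphi(D_T)+\int_t^Tg(D_s,V_s/\gamma)\,ds\Big].
\]
As $g(d,u)-Ku$ is nonincreasing in $u$, we get $0\le\widetilde V_t-V_t\le\frac K\gamma\E_t[\int_t^T(\widetilde V_s-V_s)ds]$. Gronwall's inequality concludes the proof.
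\end{proof}

A \emph{tree} is a finite filtered probability space whose filtration is constant on each \emph{edge} $[t_i,t_{i+1})$ of a finite partition of the time interval. Information may also arrive at the terminal date. A \emph{step stream} is a positive stream that is constant in time on each edge.

\begin{proof}[Proof of Proposition \ref{prop:concave}]
The reciprocal $A=1/R$ satisfies
\begin{equation}\label{eq:A}
\dot A=-\frac{(f_{cu}+Af_c)^2}{|f_{cc}|}-f_uA-f_{uu}.
\end{equation}
Explosion of $R$ means that $A$ reaches zero, and there $\dot A<0$. Perturb $c$ to $c+\alpha e$, and let $P$ and $Q$ be the first two derivatives of $u$ in $\alpha$. Then
\[
\dot P=f_ce+f_uP,\qquad\dot Q=f_{cc}e^2+2f_{cu}eP+f_{uu}P^2+f_uQ,
\]
and therefore
\begin{equation}\label{eq:square}
\frac{d}{d\tau}(Q+AP^2)=f_u(Q+AP^2)-|f_{cc}|\Big(e-\frac{f_{cu}+Af_c}{|f_{cc}|}P\Big)^2.
\end{equation}

\smallskip
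\noindent\emph{The case $T\le T^*$.} For $\tau<T^*$ let $\rho(\tau,u)=\sup\{R:(u,R)\in\cS_\tau\}$. The set is nonempty: use the bequest $\varphi^{-1}(u)$ and the rate $\bar u^{-1}(u)$. The supremum is finite, because by \eqref{eq:A} a large enough $R$ explodes arbitrarily soon. Thus $\rho(\tau,\cdot)$ is a finite concave function on $I$. By monotone and continuous dependence in \eqref{eq:A}, the inequality $R\le\rho(\tau,u)$ is preserved by \eqref{eq:ric} before $T^*$.

Fix $t>0$ and a uniform partition $t=t_0<\dots<t_\ell=T$ of mesh $h$. For $c\in\C_n$ that is constant in time on each cell, define
\[
\widehat U_\ell=\varphi(c_T),\qquad\widehat U_i=\Psi_{t_i,t_{i+1}}\big(c_{t_i},\E_{t_i}\widehat U_{i+1}\big).
\]
Along a segment of such streams, $\widehat U_i$ is twice continuously differentiable with values in $L^\infty$. Call its derivatives $P_i,Q_i$. We claim that $Q_i\le-P_i^2/R_i$ for a random variable $0<R_i\le\rho(T-t_i,\widehat U_i)$. This holds for $i=\ell$. Conditional expectation preserves it, because
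\[
\E_{t_i}Q\le-\frac{(\E_{t_i}P)^2}{\E_{t_i}R},\qquad\E_{t_i}R\le\rho(T-t_{i+1},\E_{t_i}\widehat U_{i+1}),
\]
by the Cauchy--Schwarz and Jensen inequalities. The flow over a cell preserves it by \eqref{eq:square}. Hence $\widehat U_0$ is concave in $c$.

Since $f$ is Lipschitz on the relevant compact set,
\[
\E|\widehat U_i-U^c_{t_i}|\le(1+Ch)\,\E|\widehat U_{i+1}-U^c_{t_{i+1}}|+C\,\E\Big[\int_{t_i}^{t_{i+1}}|U^c_s-U^c_{t_i}|ds\Big]+Ch^2.
\]
As $U^c$ is c\`adl\`ag and bounded, $\widehat U_0\to U^c_t$ in $L^1$ under dyadic refinement. These piecewise constant streams are $L^1$-dense in $\C_n$ on $[t,T]$. So $\E U^c_t$ is concave on $\C_n$, and we let $t\downarrow0$.

\smallskip
\noindent\emph{The case $T>T^*$.} Every $(u,R)\in\cS_\tau$ arises from the points in Definition \ref{def:T} (i) by finitely many flows and convex combinations. We show by induction that it is realized on a tree of horizon $\tau$, where information at time $0$ is allowed. This means that there are a step stream $c$ and a bounded direction $e$ for which $\alpha\mapsto\E U^{c+\alpha e}_0$ has value $u$ and derivatives $P=1$, $Q=-1/R$ at zero.

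For an initial point take $e=1/\varphi'(c)$. For a combination $\sum\pi_j(u_j,R_j)$, branch at time $0$ with probabilities $\pi_j$ and use the direction $(R_j/R)e_j$ on branch $j$. For a flow, put a new edge in front of the tree and choose $e$ on it so that the square in \eqref{eq:square} vanishes. Then $Q=-AP^2$ persists. Moreover $P$ solves a homogeneous linear equation, so it does not vanish and can be normalized.

Apply the last construction to a solution that explodes before $T$, and continue slightly past the zero of $A$. This gives $Q>0$. Prolong the edge to the horizon $T$ with $e=0$, which keeps $Q$ positive. We obtain a tree with horizon $T$ and trivial $\F_0$, a step stream $c$ and a bounded $e$ such that
\begin{equation}\label{eq:bad}
\partial^2_\alpha U^{c+\alpha e}_0\big|_{\alpha=0}>0.\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nogap}]
By Proposition \ref{prop:concave}, $\hJ(w)$ is the supremum of $U^c_0$ over $\cA(w)\cap\C_b$. Theorem \ref{thm:pool} then gives \eqref{eq:nogap}.

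Under either additional condition, the variables $(U^c_\varsigma)^+$, $c\in\cA(w)\cap\C_b$, are uniformly integrable. For the second condition, this follows from \eqref{eq:growth} and the inequality $c^a\le\eta Dc+C_\eta D^{-a/(1-a)}$, valid for all $\eta>0$. In particular the value is finite.

Take a maximizing sequence $c^j\in\cA(w)\cap\C_b$. By concavity we may pass to convex combinations that converge almost everywhere to some $c^*$. Fatou's lemma and \eqref{eq:polar} give $c^*\in\cA(w)$. For fixed $n$ and $\eta$, the utility of $(c^j\wedge n)\vee\eta$ converges to that of $(c^*\wedge n)\vee\eta$. Lemma \ref{lem:trunc} now gives $\limsup_jU^{c^j}_0\le U^{c^*}_0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gradient}]
By \eqref{eq:fenchel}, $U^{c^*}_0\le V_0^{y^*D^*}+y^*\ip{c^*}{D^*}\le V_0^{y^*D^*}+y^*w=U^{c^*}_0$. Hence $\ip{c^*}{D^*}=w$, and the first claim is \eqref{eq:fenchel}. The supermartingale in the second claim has constant mean.
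\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hedge}]
Let $(\mathcal G_t)$ be the augmented filtration of $B$. Let $J^B(x)$ be the supremum of $U^c_0$ over $(\mathcal G_t)$-optional $c\in\C_b$ with $\ip{c}{D^0}\le x$. Every $(\mathcal G_t)$-martingale is an $(\F_t)$-martingale. So $U^c$ is the same in both filtrations, and by the uniqueness in Theorem \ref{thm:sdd} so is $V^{yD^0}$. Therefore
\[
V^{yD^0}_0=\sup_{x>0}(J^B(x)-xy).
\]
Martingale representation gives $J^B\le J$, and $J^B$ is finite by \eqref{eq:growth}.

We claim that $J^B$ is concave. Take two such streams $c^1,c^2$ and $\pi\in(0,1)$. Choose $E_h\in\mathcal G_h$ with probability $\pi$. Consume at rate $1$ before $h$, and afterwards follow $c^1$ on $E_h$ and $c^2$ elsewhere. As $h\downarrow0$, $(U^{c^i}_h,X^{c^i}_h)\to(U^{c^i}_0,X^{c^i}_0)$ in $L^1$. So the utility and the cost of this stream converge to the $\pi$-averages of those of $c^1,c^2$. Any excess cost is removed by a factor tending to one, which does not change the limit. This proves the claim.

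Consequently $J^B(w)=\inf_{y>0}(V^{yD^0}_0+wy)\ge\hJ(w)\ge J(w)\ge J^B(w)$. The infimum is attained at a supergradient of $J^B=\hJ$, which is positive by Lemma \ref{lem:early}.
\end{proof}

We turn to Theorem \ref{thm:gap}. A \emph{tree market} is a tree with trivial $\F_0$ together with an adapted process $D$ that is bounded away from zero and Lipschitz on each edge. Its value function is $x\mapsto\sup\{U^c_0:c\in\C_b,\ \ip{c}{D}\le x\}$.

\begin{lem}\label{lem:tree}
If $\overline T>T^*$, some tree market with horizon less than $\overline T$ has a value function that is not concave.
\end{lem}

\begin{proof}
Suppose not. Take $T\in(T^*,\overline T)$, and the tree and step stream $c$ in \eqref{eq:bad}. Write $U=U^c$ and define
\[
y_t=\exp\Big(-\int_0^tf_u(c_s,U_s)ds\Big),\qquad D_t=\frac{f_c(c_t,U_t)}{y_t}\ \ (t<T),\qquad D_T=\frac{\varphi'(c_T)}{y_T}.
\]
This is the utility gradient: linearizing \eqref{eq:sdu} shows that the derivative of $U^c_t$ in a bounded direction $e$ is $y_tX^e_t$. Put $x=X^c$. We prove by backward induction that
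\begin{equation}\label{eq:L}
U^{c'}_t-U_t\le y_t(X^{c'}_t-x_t)\qquad\text{for all }c'\in\C_b.
\end{equation}
At $t=0$ this contradicts \eqref{eq:bad}.

At $T$, \eqref{eq:L} is the concavity of $\varphi$. Suppose that it holds at $t_{i+1}$, and fix an atom of $\F_{t_i}$. All processes are deterministic on the edge $[t_i,t_{i+1})$, and we extend them to its right end by left limits. Since $y$ is continuous, taking conditional expectations shows that \eqref{eq:L} holds at that end. For $t$ on the edge let
\[
J_t(\xi)=\sup\{U^{c'}_t:c'\in\C_b,\ X^{c'}_t\le\xi\},\qquad G_t=J_t(x_t)-U_t\ge0.
\]
Whenever $G_t\le1/4$, there is $q\ge0$ such that
\begin{equation}\label{eq:q}
U^{c'}_t\le U_t+G_t+q(X^{c'}_t-x_t)\ \text{ for all }c'\in\C_b,\qquad|q-y_t|\le C\sqrt{G_t}.
\end{equation}
At the right end, $G_t=0$ and we take $q=y_t$. Elsewhere $J_t$ is the value function of a tree market, hence concave, and we take a supergradient at $x_t$. Testing with $c'=(1+\alpha)c$ gives $\alpha x_t(y_t-q)\le G_t+C\alpha^2$ for $|\alpha|\le1/2$. The bound on $|q-y_t|$ follows, since $x$ is bounded away from zero.

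Let $s=t-h$ lie on the edge, with $h$ and $G_t$ below a small fixed constant. Consider $c'\in\C_b$ with $X^{c'}_s\le x_s$ whose utility $U'=U^{c'}$ satisfies $U'_s\ge U_s$. Then $\int_s^tc'\,dr\le C$, and by \eqref{eq:q},
\begin{equation}\label{eq:end}
U'_t\le U_t+G_t+q\int_s^tD_r(c_r-c'_r)\,dr\le U_t+G_t+Ch.
\end{equation}
H\"older's inequality gives $\int_s^tf^+(c'_r,z)dr\le Ch^{1-a}$ for $z$ in a compact set. Apply \eqref{eq:climb} on $[r,t]$ with \eqref{eq:end}, and on $[s,r]$ with $U'_s\ge U_s$. This yields
\[
|U'_r-U_r|\le G_t+Ch^{1-a},\qquad s\le r\le t.
\]
By the implicit function theorem, $g$ is $C^2$ near the points $(y_rD_r,U_r)$. At these points $g=f(c_r,U_r)-y_rD_rc_r$ and $g_d=-c_r$. Hence
\[
f(c'_r,U'_r)-qD_rc'_r\le g(qD_r,U'_r)\le f(c_r,U_r)-qD_rc_r+C\big(|q-y_r|^2+|U'_r-U_r|\big).
\]
Integrate over $[s,t]$, add the first inequality in \eqref{eq:end}, and take the supremum over $c'$. We obtain
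\[
G_{t-h}\le(1+Ch)G_t+Ch^{2-a}.
\]
Iterating from the right end with equal small steps keeps $G$ below $Ch^{1-a}$, so the smallness requirement is met at each step. Letting $h\downarrow0$ gives $G=0$ on the edge, and \eqref{eq:q} becomes \eqref{eq:L}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
\emph{Step 1: a linear piece.} Take the tree market of Lemma \ref{lem:tree}, with dates $0=t_0<\dots<t_\ell=\tau<\overline T$, and normalize $D_0=1$. Let $v$ be its pooled value, which is the least concave majorant of its value function. By \eqref{eq:growth}, $v(x)\le C(1+x^a)$. The proof of Lemma \ref{lem:early} (ii) shows that $v$ is strictly increasing and $I$-valued.

The value function is monotone and differs from the continuous function $v$, so it lies strictly below $v$ at one of its own continuity points. Near that point $v$ is affine, since otherwise a short chord would give a smaller concave majorant. Let $y_1>0$ be the slope there, and let $b<\infty$ be the right end of the maximal interval on which $v$ has that slope.

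Choose $x_1$ in the interior of this interval. Choose $y_2\in(0,y_1)$ that is not one of the countably many slopes of affine pieces of $v$. Then $v(x)-y_2x$ has a unique maximizer $x_2\ge b$, and $x_2\to b$ as $y_2\uparrow y_1$. We can thus arrange that $\log(x_2/x_1)\le\eta_0$. Set
\[
u_0=\frac{v(x_1)+v(x_2)}2,\qquad y=f_c(1,u_0),\qquad x_0=\frac{x_1y_1+x_2y_2}{2y}.
\]
Let $m$ take the values $x_1/x_0$ and $x_2/x_0$ with equal probability, and let $F(x)=\E[v(mx)]$. Then $F(x_0)=u_0$, and $x_0$ is the unique maximizer of $F(x)-yx$. Fix $d>0$ such that $v$ is affine on $[x_1-d,x_1+d]\subset(0,\infty)$, and put $u_\pm=u_0\pm y_1d/2\in I$.

\smallskip
\noindent\emph{Step 2: a short deterministic problem.} For a deterministic path $c$ on $[0,s]$ and $x>0$, let
\[
L(c,x)=\Psi_{0,s}(c,F(x))-y\Big(\int_0^sc_r\,dr+x\Big).
\]
We claim that, as $s\downarrow0$,
\begin{equation}\label{eq:short}
L_s:=\sup_{c,x}L(c,x)\le u_0+sf(1,u_0)-y(x_0+s)+o(s).
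\end{equation}
It suffices to consider pairs with $L(c,x)\ge L(1,x_0)=u_0-yx_0+O(s)$. Since $u_0-yx_0>F(0+)\ge\inf I$, there is $z\in I$ with $z<u_0-yx_0$. For small $s$, \eqref{eq:climb} gives
\[
L(c,x)\le z+e^{Ks}(F(x)-z)^+-yx-\frac y2\int_0^sc_r\,dr+Cs.
\]
Thus $F(x)>z$, and $x$ is bounded because $F$ is sublinear. As $x_0$ is the unique maximizer of the concave function $F(x)-yx$, it follows that $x\to x_0$ and $\int_0^sc_r\,dr\to0$, uniformly over these pairs.

The utility path $U$ therefore satisfies $U_s=u_0+o(1)$ and $U_0\ge u_0-o(1)$. Applying \eqref{eq:climb} on $[r,s]$ and on $[0,r]$ gives $\sup_r|U_r-u_0|=o(1)$. Finally,
\[
L(c,x)=F(x)-yx+\int_0^s\big(f(c_r,U_r)-yc_r\big)dr\le u_0-yx_0+\int_0^sg(y,U_r)\,dr.
\]
Since $g(y,\cdot)$ is continuous and $g(y,u_0)=f(1,u_0)-y$, this proves \eqref{eq:short}.

On the other hand, $\Psi_{0,s}(1,u_\pm)=u_\pm+sf(1,u_\pm)+o(s)$, and $f(1,\cdot)$ is strictly convex. We can therefore fix $s\in(0,\overline T-\tau)$, and then $\iota>0$, such that
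\begin{equation}\label{eq:margin}
L_s+y(x_0+s)<\Pi:=\tfrac12\Psi_{0,s}(1,u_+-\iota)+\tfrac12\Psi_{0,s}(1,u_--\iota).
\end{equation}

\smallskip
\noindent\emph{Step 3: the market.} Lay out the time axis as follows: the interval $[0,s]$, pause $0$, the first edge of the tree, pause $1$, the second edge, and so on, ending with pause $\ell$. Each pause has length $2\varepsilon$. The horizon $T=s+\tau+2\varepsilon(\ell+1)$ is below $\overline T$ for small $\varepsilon$. The filtration is generated by independent Brownian motions $B$ and $B'$. Further independent components may be added without affecting the argument.

The sign of the increment of $B'$ over the first half of pause $0$ selects $m$. For $i\ge1$, the increment of $B$ over the first half of pause $i$ selects the branch at $t_i$, with the transition probabilities of the tree. Let $1/S^0$ equal $1$ on $[0,s]$, and $D/m$ on the edges and at $T$. On each pause let it be constant during the first half and interpolate linearly during the second. Set $S^1=S^0\mathcal E(B)$.

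This is a bounded Brownian model of the form in the statement, with $\int_0^T|r^1-r^2|dt=\log(x_2/x_1)$. Moreover $1/S^0\in\cD$, and $S^0$ is bounded above and away from zero uniformly in $\varepsilon$. Denote the primal and pooled values by $J_\varepsilon$ and $\hJ_\varepsilon$. Both are finite by \eqref{eq:growth}.

Let $\widetilde U^c$ be the utility obtained when the aggregator is set to zero during the pauses. By \eqref{eq:comp},
\begin{equation}\label{eq:pause}
|U^c_0-\widetilde U^c_0|\le C_n\varepsilon,\qquad c\in\C_n.
\end{equation}

\smallskip
\noindent\emph{Step 4: a lower bound for the dual value.} For each $x\in\{x_1-d,x_1+d,x_2\}$, choose a finite mixture of streams in $\C_b$ on the tree, with average cost at most $x$ and average utility at least $v(x)-\iota$. Form a finite pool of streams in the Brownian model as follows. Draw a fair sign. Draw one tree stream from the mixture for $x_1\pm d$ with that sign, and independently one from the mixture for $x_2$. The corresponding member of the pool consumes at rate $1$ on $[0,s]$ and in the pauses. Otherwise it follows the first tree stream if $mx_0=x_1$ and the second if $mx_0=x_2$.

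The average of the pool belongs to $\cA(w_\varepsilon)$, where $w_\varepsilon=x_0+s+C\varepsilon$. Indeed, $s+C\varepsilon$ held in the savings account pays for $[0,s]$ and the pauses. The amount $x_0$ grows to $x_1$ or $x_2$ by the end of pause $0$. In each case the average tree stream costs at most this amount, and it is replicated by martingale representation because it depends only on later increments of $B$.

For each member, $\widetilde U_0$ is $\Psi_{0,s}(1,\cdot)$ applied to the mean of the utilities of its two tree streams. Use the convexity and monotonicity of $\Psi_{0,s}(1,\cdot)$ for each sign separately, and then \eqref{eq:pause}. This gives
\begin{equation}\label{eq:lower}
\liminf_{\varepsilon\downarrow0}\hJ_\varepsilon(w_\varepsilon)\ge\Pi.
\end{equation}

\smallskip
\noindent\emph{Step 5: an upper bound for the primal value.} Let $c\in\C_b\cap\cA(w)$ have wealth process $\cW$. From the end of pause $0$ onward, let $X$ be the conditional expectation of the integral of $Dc$ over the remaining edges plus $D_\tau c_T$. Let $v_i$ and $v_{i-}$ be the pooled values of the remaining tree market, with costs measured by $D$, just after and just before the branching at $t_i$. They are concave and depend on the current node, and $v_0=v$. We claim that $\widetilde U^c\le v_i(X)$ at the end of pause $i$.

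For $i=\ell$ this is an equality. Suppose that it holds for some $i\ge1$. During pause $i$, both $\widetilde U^c$ and $X$ are martingales. Jensen's inequality on each branch, followed by pasting the mixtures on the branches, gives $\widetilde U^c\le v_{i-}(X)$ at the start of that pause. For a deterministic path $c'$ on the preceding edge, convexity of $\Psi$ gives
\[
\Psi_{t_{i-1},t_i}\big(c',v_{i-}(\xi)\big)\le v_{i-1}\Big(\xi+\int_{t_{i-1}}^{t_i}D_rc'_r\,dr\Big),
\]
because $c'$ can be placed in front of each member of a mixture. Apply this to each path of $c$. Lemma \ref{lem:early} (i) and Jensen's inequality then prove the claim for $i-1$.

At the end $s'$ of pause $0$ we have $X_{s'}\le\cW_{s'}$, since $1/S^0\in\cD$ and $S^0_{s'}=m$. So $\widetilde U^c_{s'}\le v(\cW_{s'})$. The process $B$ remains a Brownian motion when the filtration is enlarged by the whole path of $B'$, so $\cW/S^0$ remains a supermartingale. Hence $\E[\cW_{s'}\,|\,\F_s\vee\sigma(m)]\le m\cW_s$. This is the step that uses the unhedgeability of the coin. Jensen's inequality now gives $\widetilde U^c_s\le F(\cW_s)$. By Lemma \ref{lem:early} (i) and the definition of $L_s$,
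\begin{equation}\label{eq:upper}
\widetilde U^c_0\le\E\big[\Psi_{0,s}(c,F(\cW_s))\big]\le L_s+y\,\E\Big[\int_0^sc_r\,dr+\cW_s\Big]\le L_s+yw.
\end{equation}

It remains to pass from $\widetilde U$ to $U$. Fix $\eta\in(0,1)$. By the definition of $U^c_0$, $J_\varepsilon(w_\varepsilon)$ is at most the supremum of $U^c_0$ over $\C_b\cap\cA(w_\varepsilon+\eta)$. For these streams $\E[\int c\,d\mu]\le C$ uniformly in $\varepsilon$. By \eqref{eq:growth}, the variables $(U^c_\varsigma)^+$ are then bounded in $L^{1/a}$. Lemma \ref{lem:trunc} provides $n\ge1/\eta$, independent of $\varepsilon$, such that replacing $c$ by $(c\wedge n)\vee\eta\in\C_n\cap\cA(w_\varepsilon+C\eta)$ loses at most $\eta$. By \eqref{eq:pause} and \eqref{eq:upper},
\[
J_\varepsilon(w_\varepsilon)\le L_s+y(w_\varepsilon+C\eta)+\eta+C_n\varepsilon.
\]
Letting $\varepsilon\downarrow0$ and then $\eta\downarrow0$ gives $\limsup_\varepsilon J_\varepsilon(w_\varepsilon)\le L_s+y(x_0+s)$. With \eqref{eq:margin} and \eqref{eq:lower}, we get $J_\varepsilon(w_\varepsilon)<\hJ_\varepsilon(w_\varepsilon)$ for small $\varepsilon$. By Theorem \ref{thm:pool} this is the asserted gap, and Theorem \ref{thm:nogap} forces $T>T^*$.
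\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
Theorem \ref{thm:nogap} gives (iii)$\Rightarrow$(ii). The implication (ii)$\Rightarrow$(i) is immediate, and Theorem \ref{thm:gap} gives (i)$\Rightarrow$(iii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:explicit}]
Write $z=c/x$, $\omega=z\chi'(z)$ and $\nu=\gamma-1/\psi(z)>0$. Then
\begin{gather*}
f_c=\frac{x^{1-\gamma}\omega}{c},\qquad f_{cc}=-\frac{x^{1-\gamma}\omega}{\psi(z)c^2},\qquad f_{cu}=-\frac{\omega\nu}{c},\\
f_u=(1-\gamma)\chi-\omega,\qquad f_{uu}=x^{\gamma-1}\omega\nu.
\end{gather*}
Substituting $R=(1-\gamma)u/(\gamma-\vartheta)$ turns the second equation of \eqref{eq:ric} into
\[
\dot\vartheta=z\chi'(z)\,\vartheta\,(\psi(z)\vartheta-1).
\]
Explosion means that $\vartheta$ reaches $\gamma$, and $\beta$ is the supremum of the initial values of $\vartheta$. Each set $\{\vartheta\le\text{const}\}$ is convex in $(u,R)$, so convex combinations do not raise the largest value of $\vartheta$.

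If $\beta\le0$, the set $\{\vartheta\le0\}$ is invariant. If $\beta>0$ and $\Lambda(\beta)\le0$, then $\beta<\gamma$ and $\{\vartheta\le\beta\}$ is invariant. In both cases $T^*=\infty$.

Otherwise $\Lambda$ is positive and nondecreasing on $[\beta,\gamma]$, and $\dot\vartheta\le\Lambda(\vartheta)$ gives $T^*\ge\int_\beta^\gamma d\vartheta/\Lambda$. For the converse, let $\Lambda_j\uparrow\Lambda$ be the maximum over the first $j$ positive rationals $z$. For large $j$ and an initial value $\vartheta_0$ close to $\beta$, $\Lambda_j$ is continuous and positive on $[\vartheta_0,\gamma]$. At the start of each step of a fine time grid, set $c=zx$ with $z$ attaining $\Lambda_j(\vartheta)$, and hold $c$ constant over the step. Then $\dot\vartheta\ge\Lambda_j(\vartheta)-o(1)$ uniformly as the mesh tends to zero. Thus $T^*\le\int_{\vartheta_0}^\gamma d\vartheta/\Lambda_j$. Let $\vartheta_0\to\beta$ and then $j\to\infty$.
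\end{proof}

\end{document}
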